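# The Price of Contraction in Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the kernel affects the sample complexity of distributional reinforcement learning (RL) with a maximum mean discrepancy (MMD) loss. A kernel is usually justified by showing that the distributional Bellman operator contracts its MMD. Yet Nguyen, Gupta, and Venkatesh (2021) obtained their best results with a non-contractive mixture of Gaussian kernels. We prove that contraction has an exponential statistical price. For every kernel, the sample complexity of fitted MMD policy evaluation is governed by one quantity, which we call its *resolving power*. We give matching bounds on the resolving power compatible with a given contraction factor, and show that a mixture of Gaussians with geometrically spaced bandwidths is optimal among all kernels, up to a constant. In control, one MDP whose reward is delayed by $K$ steps requires $\Omega(c^{-2K})$ samples for every kernel with contraction factor $c$, and this exponent is sharp. The mixture needs only polynomially many samples. Under standard coverage and completeness assumptions, its regret is small *relative to the range of returns attainable from the starting state*, even when that range is exponentially small.

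## Introduction

Value-based RL fits a model to targets produced by the model itself. The classical reason to trust this procedure is that the Bellman operator is a contraction. Distributional RL, which models the whole law of the return, has inherited this criterion (Bellemare, Dabney, and Munos 2017; Rowland et al. 2018).

Nguyen, Gupta, and Venkatesh (2021) encountered a conflict between the criterion and practice. Their algorithm, MMDQN, fits particles to Bellman targets in MMD. They showed that the unrectified kernels $-|x-y|^\alpha$ give a contraction and that Gaussian kernels do not. In their Atari experiments, however, a mixture of Gaussian bandwidths beat both the unrectified kernels and the single bandwidths they tried. They left open how to understand this, and how to select a kernel systematically.

We show that the same ranking holds in worst-case sample complexity, and that contraction is the cause. If each backup shrinks distances by a factor $c$, then a disagreement about a reward $K$ steps ahead contributes at most order $c^{2K}$ to the loss. A function approximator will sacrifice this term to fit noise at other states. A kernel that weights all length scales equally keeps the term visible. Our contributions are as follows.

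1. We give upper and lower bounds on the sample complexity of fitted MMD evaluation for an arbitrary kernel (Theorem 1).
2. We determine the trade-off between contraction and resolving power, and identify an optimal kernel (Theorem 2).
3. We prove scale-adaptive regret bounds for that kernel, and separate it exponentially from all kernels with a fixed contraction factor (Theorems 3 and 4).

**Outline.** We review the relevant background, then state the algorithm and the results. We close with their limitations. The longer proofs are in Appendix A.

## Background and Related Works

### Expected RL

Consider an MDP with a countable state space, finitely many actions, and discount $\gamma\in(0,1)$. A state-action pair $(s,a)$ generates $(r,s')\sim P(\cdot|s,a)$. Rewards lie in $[0,1-\gamma]$, so the return $\sum_t\gamma^tr_t$ lies in $[0,1]$. The *regret* of a policy $\pi$ at $s$ is $V^*(s)-V^\pi(s)$. Fitted Q-iteration has polynomial sample complexity for additive regret under coverage and completeness assumptions (Munos and Szepesvári 2008; Chen and Jiang 2019). We use the distributional versions of these assumptions.

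### Additional Notations

For a law $p$ on $[0,1]$, let $F_p$ be its distribution function and $F_p^{-1}(u)=\inf\{x:F_p(x)\ge u\}$. Let $\delta_z$ be the point mass at $z$, and let $r+\gamma p$ be the law of $r+\gamma Z$ for $Z\sim p$.

For $\beta\in(0,1/2)$, the *$\beta$-winsorized mean* of $p$ is the mean of $Z$ after clipping to $[F_p^{-1}(\beta),F_p^{-1}(1-\beta)]$. For $\kappa\ge1$, we call $p$ *$(\beta,\kappa)$-regular* if the diameter of its support is at most $\kappa$ times the length of this interval. For example, any $N$ equally weighted particles are $(\beta,1)$-regular when $\beta<1/N$.

### Distributional RL

A model $f$ assigns a law on $[0,1]$ to each $(s,a)$. With $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$, the distributional Bellman operator is the mixture
$$\mathcal T^\pi f(s,a)=\mathbb E_{r,s'}\big[r+\gamma f(s',\pi)\big].$$
Its fixed point is the return distribution $\mu^\pi$.

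**Kernel methods.** Further contractive kernels were studied by Killingberg and Langseth (2023) and Wiltzer et al. (2024). Hong et al. (2025) base a theory of fitted distributional evaluation on contractive metrics. The closest work to ours is that of Debes and Tuytelaars (2026). They characterize contractive kernels and construct infinite Gaussian mixtures with a prescribed factor. They also observe in two-sample experiments that faster contraction comes with less discriminative power. Theorem 2 proves a sharp form of this trade-off, and our other theorems give its consequences for RL.

**Likelihood methods.** Maximum likelihood gives total variation guarantees (Wu, Uehara, and Sun 2023) and variance-dependent, or *second-order*, regret bounds (Wang et al. 2024). It does not apply directly to freely moving particles, which almost always assign zero likelihood to a target.

### Contraction principle

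We call a kernel *$c$-contractive* if every $\mathcal T^\pi$, in every MDP with discount $\gamma$, contracts $\sup_{s,a}\mathrm{MMD}$ by the factor $c<1$. The kernel $k_\alpha(x,y)=-|x-y|^\alpha$ has $c=\gamma^{\alpha/2}$ (Nguyen, Gupta, and Venkatesh 2021). The case $\alpha=1$ is the Cramér loss, and $\alpha=2$ is ordinary least squares on the mean.

Several earlier observations warn against scale-dependent losses. Van Seijen, Fatemi, and Tavakoli (2019) trace failures of discounted RL to action gaps of very different sizes. Bolin and Wallin (2023) show that common scoring rules overweight the most uncertain observations. Foster and Krishnamurthy (2021) show that least squares can be misled by one noisy context, and our lower bounds use the same mechanism.

## Distributional RL without Contraction

### Maximum mean discrepancy

A *kernel* is a continuous, symmetric, conditionally positive definite function on $[0,1]^2$ whose MMD is not identically zero. There is an affine embedding $p\mapsto\psi_p$ into a Hilbert space with $\mathrm{MMD}(p,q)=\|\psi_p-\psi_q\|$ (see Gretton et al. 2012). Rescaling a kernel does not change the algorithm below, so we normalize
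$$\max_{x,y}\mathrm{MMD}(\delta_x,\delta_y)=1.$$
By convexity, any two laws are then at distance at most $1$.

### Problem setting

We observe $n$ independent transitions $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\nu$. We are given a finite class $\mathcal F$ of models, and each $f\in\mathcal F$ determines a policy $\pi_f$. In evaluation, $\pi_f$ is a fixed policy $\pi$. In control, $\pi_f$ is deterministic and greedy for the mean, or the winsorized mean, of $f(s,\cdot)$.

Performance is measured from $S_0\sim\nu_0$. Two constants describe the problem.

- **Coverage.** For every policy and every time $t$, the law of $(S_t,A_t)$ is at most $C\nu$.
- **Completeness error.** $\varepsilon_{\mathcal F}^2=\max_{f\in\mathcal F}\min_{g\in\mathcal F}\mathbb E_\nu\,\mathrm{MMD}^2\big(g(s,a),\mathcal T^{\pi_f}f(s,a)\big)$.

For a failure probability $\zeta\in(0,1)$, write $L=\ln(2|\mathcal F|^2/\zeta)$.

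### Algorithmic approach

We analyze the batch form of MMDQN.

> **Algorithm 1: Fitted MMD iteration**
>
> Start from any $f_0\in\mathcal F$. For $j=0,\dots,T-1$, choose
> $$f_{j+1}\in\arg\min_{g\in\mathcal F}\sum_{i=1}^n\mathrm{MMD}^2\big(g(s_i,a_i),\;r_i+\gamma f_j(s_i',\pi_{f_j})\big).$$
> Output $f_T$ and the policy $\hat\pi$ that follows $\pi_{f_{T-t}}$ at time $t\le T$, and $\pi_{f_0}$ afterwards.

The kernel we propose is the *geometric mixture*
$$k^{(J)}(x,y)=\frac1{J+1}\sum_{j=0}^J\exp\big(-4^j(x-y)^2\big).$$
Mixing bandwidths is a familiar heuristic (Li, Swersky, and Zemel 2015).

**Intuition.** A normalized kernel has a fixed budget of sensitivity to divide among length scales. Contraction forces the shares to decay geometrically toward small scales. The geometric mixture gives each of its scales an equal share.

### Theoretical Analysis

We measure distributional error by the two-parameter form of the Lévy distance.

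**Definition 1.** The *gap* between two laws at resolution $\rho$ is
$$\mathrm{gap}_\rho(p,q)=\sup_t\max\{F_p(t)-F_q(t+\rho),\;F_q(t)-F_p(t+\rho)\}.$$
For $\rho\in(0,1/3)$ and $\tau\in(0,1]$, the *resolving power* of a kernel $k$ is
$$\Delta_k(\rho,\tau)=\inf\{\mathrm{MMD}(p,q):\mathrm{gap}_\rho(p,q)\ge\tau\}.$$

A gap below $\tau$ means that every quantile is correct up to $\tau$ in level and $\rho$ in value. Seeing a reward delayed by $K$ steps requires $\rho<\gamma^K$, so the dependence on $\rho$ is the main issue. We ask three questions.

1. **Sample complexity:** How many samples does a given kernel need?
2. **Kernel selection:** Which kernel needs the fewest, and what does contraction cost?
3. **Control:** Does the difference affect the learned policy?

Our upper bounds use the condition
$$\gamma^T\le\rho,\qquad C\Big(3\varepsilon_{\mathcal F}^2+\frac{24L}n\Big)\le\Delta_k(\rho,\tau)^2.\tag{1}$$
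Our lower bounds use classes of size $2^d+1$ and hold with probability at least
$$p_d=\max\{1/16,\,1-e^{-d/128}\}-1/(32d).$$
This is at least $1/32$ and tends to $1$ as $d\to\infty$.

#### Sample complexity

**Theorem 1.** *For policy evaluation with any kernel, the following hold.*

1. *Under (1), with probability at least $1-\zeta$,*
$$\Big(\mathbb E\,\mathrm{gap}_{2T\rho}\big(f_T(S_0,A_0),\mu^\pi(S_0,A_0)\big)^2\Big)^{1/2}\le2T\tau.$$
2. *Let $d\ge1$ and $\Lambda>\Delta_k(\rho,\tau)$. There is a finite instance with $C=2$, $|\mathcal F|=2^d+1$, $\varepsilon_{\mathcal F}=0$, and a state $s_0$ with $\nu_0(s_0)=1/2$, that has the following property. Whenever $4d\le n\le2^{-24}d/\Lambda^2$, with probability at least $p_d$,*
$$\mathrm{gap}_\rho\big(f_j(s_0),\mu^\pi(s_0)\big)\ge\tau\quad\text{for all }j\ge1.$$

*Proof.* See Appendix A.1.

Thus the sample complexity is $\log|\mathcal F|/\Delta_k^2$, up to coverage and to factors of order $T$ in the arguments of $\Delta_k$. One may take $T=\lceil\ln(1/\rho)/(1-\gamma)\rceil$. The upper bound does not use contraction of the MMD.

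#### Kernel selection

**Theorem 2.** *The resolving power satisfies the following bounds.*

1. ***Every kernel** has $\Delta_k(\rho,\tau)\le11\tau/\ln\frac1{3\rho}$.*
2. *The **geometric mixture** has $\Delta_k(\rho,\tau)\ge\dfrac{\tau}{4(J+1)}$ whenever $4^J\rho^2\ge8\ln(4/\tau)$.*
3. *Every **$\gamma^{\alpha/2}$-contractive** kernel with $\alpha\ge1/\ln\frac1{3\rho}$ has $\Delta_k(\rho,\tau)\le19\,\tau\alpha\,(3\rho/\gamma)^{\alpha/2}$.*
4. *The **unrectified** kernel $k_\alpha$, $0<\alpha<2$, has $\Delta_k(\rho,\tau)\ge\frac13\tau\alpha(2-\alpha)\rho^{\alpha/2}$.*
5. *Every positive **mixture of $B$ Gaussians** has $\Delta_k(\rho,\tau)\le3\tau(3\rho)^{1/(4B+4)}$.*

*Proof.* See Appendix A.2.

**Remark.** For $\rho\le\min\{\tau,1/9\}$, parts 1 and 2 show that the geometric mixture with the smallest admissible $J$ is optimal up to an absolute constant. Its value of $\Delta_k^{-2}$ grows as $\log^2(1/\rho)$.

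For $\gamma\ge1/2$ and $1/\ln\frac1{3\rho}\le\alpha\le1$, parts 3 and 4 show that the best resolving power at contraction factor $\gamma^{\alpha/2}$ is $\Theta(\tau\alpha\rho^{\alpha/2})$. Any fixed contraction factor therefore costs a power of $1/\rho$. By part 5, so does any fixed number of Gaussian bandwidths, however well they are tuned.

#### Control

Two scales describe a state $s$.

- The *stake* $D(s)$ is the length of the smallest interval that almost surely contains the return from $s$ under every policy.
- The *spread* $\sigma(s)$ is the supremum, over deterministic time-dependent Markov policies, of the diameter of the support of the return from $s$.

We have $\sigma\le D\le1$. The spread vanishes in deterministic problems. The stake is at most $\gamma^K$ if no reward can be earned in the first $K$ steps. Write $\mathrm{Reg}(s)=V^*(s)-V^{\hat\pi}(s)$.

**Theorem 3.** *Under (1), with probability at least $1-\zeta$ there is a function $\delta\ge0$ with $\mathbb E\,\delta(S_0)^2\le(2T\tau)^2$ such that the following hold for $\nu_0$-almost every $s$.*

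1. *If actions are greedy for the $\beta$-winsorized mean, then*
$$\mathrm{Reg}(s)\le4T\beta\,\sigma(s)+2T\beta^{-2}D(s)\,\delta(s)^2+5T^2\rho.$$
2. *If actions are greedy for the ordinary mean, as in MMDQN, and all laws predicted by $\mathcal F$ are $(\beta,\kappa)$-regular, then*
$$\mathrm{Reg}(s)\le4\kappa T\sigma(s)\,\delta(s)+2T\beta^{-2}D(s)\,\delta(s)^2+9\kappa T^2\rho.$$

*Proof.* See Appendix A.3.

The algorithm is not told $\sigma$ or $D$, and both may vary exponentially across states.

**Corollary 1.** *Let $\varepsilon_{\mathcal F}=0$ and use the geometric mixture. Each of the following holds with probability at least $1-\zeta$.*

1. *Let $\epsilon,D_0\in(0,1)$ and $\ell=\ln\frac2{(1-\gamma)\epsilon D_0}$. With suitable $T=O(\ell/(1-\gamma))$, $J=O(\ell)$ and winsorized means, $n=O(CLT^5J^2/\epsilon^3)$ samples give*
$$\mathbb E\,\frac{\mathrm{Reg}(S_0)}{D(S_0)+D_0}\le\epsilon.$$
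2. *For a regular class, ordinary means and $n\ge4$, the choices $J=\lceil2\log_2n\rceil$ and $T=\lceil\ln n/(1-\gamma)\rceil$ give*
$$\mathbb E\,\mathrm{Reg}(S_0)=\tilde O\Big(\sqrt{\mathbb E\,\sigma(S_0)^2\cdot CL/n}+CL/n\Big).$$
*Here $\tilde O$ hides a polynomial in $\ln n$, $1/(1-\gamma)$, $\kappa$ and $1/\beta$.*

*Proof.* For part 1, take the least $T\ge1$ with $15T^2\gamma^T\le\epsilon D_0$, and set
$$\rho=\frac{\epsilon D_0}{15T^2},\qquad\beta=\frac\epsilon{12T},\qquad\tau^2=\frac{\epsilon\beta^2}{24T^3}.$$
Each term of Theorem 3.1 then contributes at most $\epsilon/3$. Theorem 2.2 gives (1) for the stated $J$ and $n$.

For part 2, take $\rho=1/n$ and $\tau=4(J+1)\sqrt{24CL/n}$. If $\tau>1$, the claim is trivial. Otherwise Theorem 2.2 gives (1), and we apply Theorem 3.2 and the Cauchy–Schwarz inequality. ∎

No kernel with a fixed contraction factor has either guarantee.

**Theorem 4.** *Let $c\in(0,1)$, $\epsilon\in(0,1]$, and let $K,d\ge1$ be integers. There is a finite instance with $C=2K+2$, $|\mathcal F|=2^d+1$ and $\varepsilon_{\mathcal F}=0$. It has a state $s_0$ with $\nu_0(s_0)=1/2$ and $D(s_0)=\gamma^K$, and the following property. Whenever*
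$$4d\le n\le2^{-24}\,d\,\epsilon^{-2}c^{-2K},$$
*with probability at least $p_d$, Algorithm 1 has $\mathrm{Reg}(s_0)=\epsilon\gamma^K$. This holds simultaneously for all $T\ge1$, both greedy rules, and all $c$-contractive kernels that distinguish $\delta_0$ from $\delta_1$.*

*It also holds if the loss in Algorithm 1 is replaced by its maximum over a finite family of such kernels.*

*Proof.* See Appendix A.4.

The last statement shows that adversarial kernel selection, suggested by Nguyen, Gupta, and Venkatesh (2021), does not help if all candidates are $c$-contractive.

**Corollary 2.** *Fix $\gamma$ and $c=\gamma^{\alpha/2}$, with $0<\alpha\le2$.*

1. *Take $\epsilon=1$ in Theorem 4. For $4d\le n\le2^{-24}dc^{-2K}$, with probability at least $p_d$, all of the kernels there yield policies that never earn a reward from $s_0$. With $n=O(K^6L)$, the geometric mixture finds the optimal policy with probability at least $1-\zeta$. For $\alpha<2$, the kernel $k_\alpha$ does so with $n=c^{-2K}\,\mathrm{poly}(K)\,L$, so the exponent is sharp.*
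2. *For every $n\ge4d$, there is an instance on which the same kernels have additive regret $\Omega((d/n)^{1-\alpha/4})$ at $s_0$, with probability at least $p_d$. On that instance the geometric mixture has regret $\tilde O(L/n)$, with probability at least $1-\zeta$.*

*Proof.* The class constructed in Appendix A.4 is $(1/5,1)$-regular when $\epsilon=1$ or $\epsilon\le1/2$.

For $\epsilon=1$ we have $\sigma(s_0)=0$, and $\mathrm{Reg}(s_0)$ is either $0$ or $\gamma^K$. Since $\delta(s_0)^2\le8T^2\tau^2$, Theorem 3.2 gives
$$\mathrm{Reg}(s_0)\le400T^3\tau^2\gamma^K+9T^2\rho.$$
This is below $\gamma^K$ when $\tau^2=1/(1000T^3)$ and $\rho=\gamma^K/(20T^2)$. We can arrange $\gamma^T\le\rho$ with $T=O(K)$. Theorem 2.2 with $J=O(K)$, and Theorem 2.4, then give the two sample sizes.

For part 2, choose $K$ with $\gamma^K\asymp\sqrt{d/n}$, and let $\epsilon=\min\{1/2,\,2^{-12}c^{-K}\sqrt{d/n}\}$. Theorem 4 gives the lower bound. For the upper bound, apply Corollary 1.2 with initial law $\delta_{s_0}$, which at most doubles $C=O(\ln n)$. ∎

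In part 2, the lower bound is of order $n^{-1/2}$ for least squares and $n^{-3/4}$ for the Cramér loss. The mixture achieves nearly $n^{-1}$.

## Conclusion and Discussion

The sample complexity of fitted MMD iteration is controlled by the resolving power of its kernel, and contraction limits that power. A geometric mixture of Gaussians gives up contraction and attains the best resolving power possible.

**Scope of the lower bounds.** They concern minimization of the MMD loss with a kernel shared by all states. They do not cover methods that choose a different kernel or weight at each state. Nor do they exclude factors $c$ that approach $1$ as the delay grows. Indeed, $k_\alpha$ with $\alpha\asymp1/\ln(1/\rho)$ also has optimal resolving power, by Theorem 2.4.

**Spread versus variance.** Corollary 1.2 has the form of the second-order bounds of Wang et al. (2024) and needs no likelihood. It is weaker in two ways: it uses the support diameter in place of the standard deviation, and it assumes regular models. Corollary 1.1 makes no assumption on the shape of the laws.

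**Number of particles.** The empirical law of $N$ independent draws has expected squared MMD at most $1/N$, for any normalized kernel. Condition (1) for the mixture therefore tolerates the error of representing targets by polynomially many particles.

**Relation to the Atari results.** Our bounds are worst-case and assume exact minimization of the empirical loss. The bandwidths used in MMDQN span a much narrower range than $k^{(J)}$. We prove that the observed ranking has a statistical basis, but we do not claim that this mechanism accounts for the measured scores.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

We begin with three lemmas for the upper bound.

**Lemma 1.** *The gap has the following properties.*

1. *It is jointly convex, nonincreasing in $\rho$, and zero for $\rho\ge1$.*
2. *$\mathrm{gap}_{\rho+\rho'}(p,p'')\le\mathrm{gap}_\rho(p,p')+\mathrm{gap}_{\rho'}(p',p'')$.*
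3. *$\mathrm{gap}_{\gamma\rho}(r+\gamma p,r+\gamma q)=\mathrm{gap}_\rho(p,q)$.*
4. *$\Delta_k(\rho,\tau)\le\tau\Delta_k(\rho,1)$. If $\Delta_k(\rho,\tau)>0$, then $\mathrm{gap}_\rho(p,q)\le\tau+\tau\,\mathrm{MMD}(p,q)/\Delta_k(\rho,\tau)$.*

*Proof.* The first three follow directly from the definition. For the last, replace $p,q$ by $\lambda p+(1-\lambda)\delta_0$ and $\lambda q+(1-\lambda)\delta_0$. This multiplies the MMD by $\lambda$. It also multiplies the gap by $\lambda$, because only thresholds $t\ge0$ can contribute a positive value. If the gap is at least $\tau$, take $\lambda=\tau/\mathrm{gap}_\rho(p,q)$ to get
$$\Delta_k(\rho,\tau)\le\tau\,\mathrm{MMD}(p,q)/\mathrm{gap}_\rho(p,q).$$
Both claims follow. ∎

The next lemma is the standard least-squares argument, applied in Hilbert space.

**Lemma 2.** *With probability at least $1-\zeta$, for all $j$,*
$$\mathbb E_\nu\,\mathrm{MMD}^2\big(f_{j+1},\mathcal T^{\pi_{f_j}}f_j\big)\le3\varepsilon_{\mathcal F}^2+24L/n.$$

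*Proof.* Fix $f,g\in\mathcal F$. For one transition, let $Y$, $u$ and $v$ be the embeddings of $r+\gamma f(s',\pi_f)$, $g(s,a)$ and $\mathcal T^{\pi_f}f(s,a)$, respectively. Then $\mathbb E[Y|s,a]=v$.

The variable $U=\|u-Y\|^2-\|v-Y\|^2$ has mean $e_{g,f}=\mathbb E\|u-v\|^2$. It satisfies $|U|\le1$ and $|U|\le2\|u-v\|$, so its variance is at most $4e_{g,f}$. By Bernstein's inequality and a union bound, with probability at least $1-\zeta$ the sample means of all pairs satisfy
$$|\bar U_{g,f}-e_{g,f}|\le\sqrt{8e_{g,f}L/n}+4L/(3n)\le e_{g,f}/2+6L/n.$$
Take $f=f_j$, and let $g^*$ minimize $e_{g,f}$. Since $f_{j+1}$ minimizes $\bar U_{g,f}$,
$$e_{f_{j+1},f}\le2\bar U_{g^*,f}+12L/n\le3\varepsilon_{\mathcal F}^2+24L/n.\qquad∎$$

For $0\le t\le T$, let $\mu_t(s,a)$ be the law of the return from time $t$ when $a$ is taken at $s$ and $\hat\pi$ is followed afterwards. Put $g_t=f_{T-t}$, $\rho_T=1$ and $\rho_t=\rho+\gamma\rho_{t+1}$. Define
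$$G_t(s,a)=\mathrm{gap}_{\rho_t}\big(g_t(s,a),\mu_t(s,a)\big).$$
Under (1),
$$\gamma^t\rho_t=\rho\sum_{u=t}^{T-1}\gamma^u+\gamma^T\le2T\rho.\tag{2}$$

**Lemma 3.** *Assume (1) and the event of Lemma 2. Under every policy, $\mathbb E\,G_t(S_t,A_t)^2\le(2T\tau)^2$ for all $t<T$.*

*Proof.* Write $\Delta=\Delta_k(\rho,\tau)$. Let $e_t(s,a)$ be the MMD between $g_t(s,a)$ and $\mathcal T^{\pi_{g_{t+1}}}g_{t+1}(s,a)$. Since $\hat\pi$ follows $\pi_{g_{t+1}}$ at time $t+1$, we have $\mu_t=\mathcal T^{\pi_{g_{t+1}}}\mu_{t+1}$. Lemma 1 gives $G_T=0$ and
$$G_t(s,a)\le\tau+\frac\tau\Delta e_t(s,a)+\mathbb E_{\hat\pi}\big[G_{t+1}(S_{t+1},A_{t+1})\,\big|\,S_t=s,A_t=a\big].$$
Unroll this recursion and apply the inequalities of Jensen and Minkowski:
$$\big(\mathbb E\,G_t^2\big)^{1/2}\le\sum_{u=t}^{T-1}\Big(\tau+\frac\tau\Delta\big(\mathbb E\,e_u(S_u,A_u)^2\big)^{1/2}\Big).$$
On the right, the given policy is followed through time $t$ and $\hat\pi$ afterwards. Coverage, Lemma 2 and (1) give $\mathbb E\,e_u^2\le\Delta^2$. ∎

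*Proof of Theorem 1.1.* In evaluation, $\mu_0=\mu^\pi$. Apply Lemma 3 and (2) at $t=0$. ∎

**A construction for the lower bounds.** Let $[z]$ denote an absorbing state with reward $(1-\gamma)z$ per step, so that its return is $z$. A state *pays out* $z$ if it moves to $[z]$ with reward $(1-\gamma)z$.

The instance has a state $s_0$ and $d$ *coin states* $u_1,\dots,u_d$. No transition leads to any of these states. All states other than $s_0$ have one action. Each coin state pays out one of two values $x,y$ with equal probability. We set
$$\nu_0(s_0)=\tfrac12,\qquad\nu_0(u_j)=\tfrac1{2d},\qquad\nu(u_j)=\tfrac1{4d}.$$

Given $\Lambda>0$, let $\theta=\min\{256\Lambda,1/32\}$. The class $\mathcal F$ consists of the true return model $f^*$ and one *impostor* $f^b$ for each $b\in\{-1,1\}^d$.

- At $u_j$, the impostor $f^b$ gives weight $\frac12+b_j\theta$ to $y$ and the rest to $x$.
- At $s_0$, all impostors make the same wrong prediction, specified later.
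- At all other states, they agree with $f^*$.

All models agree at successor states. Hence $\mathcal T^{\pi_f}f=f^*$ for every $f$, so $\varepsilon_{\mathcal F}=0$, and every iteration minimizes the same loss. If some impostor has strictly smaller loss than $f^*$, then $f_1,f_2,\dots$ are all impostors.

**Lemma 4.** *Let $4d\le n\le2^{-24}d/\Lambda^2$. Let $U_i$ be a fixed function of the $i$-th transition, with $\mathbb EU_i\le\Lambda^2$ and $|U_i|\le2\Lambda$. With probability at least $p_d$, one impostor has strictly smaller loss than $f^*$ under every kernel with the following property: after scaling to $\mathrm{MMD}(\delta_x,\delta_y)=1$, the impostors' total excess loss at $s_0$ is at most $\max\{0,\sum_iU_i\}$.*

*Proof.* The bounds on $n$ give $\theta=256\Lambda\le\sqrt{d/n}/16$.

Let $X_j$ be the number of observed payouts $y$ at $u_j$ minus the number of payouts $x$. Put $W=\sum_j|X_j|$ and $m=n/(4d)\ge1$. Then $\mathbb EX_j^2=m$ and $\mathbb EX_j^4\le m+3m^2\le4m^2$. Hölder's inequality gives $\mathbb E|X_j|\ge\sqrt m/2$. Therefore
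$$\mathbb EW\ge\sqrt{nd}/4,\qquad\mathbb EW^2\le nd/4.$$
By the Paley–Zygmund inequality, $W\ge\sqrt{nd}/8$ with probability at least $1/16$. Changing one transition changes $W$ by at most $2$. By McDiarmid's inequality, the same event therefore also has probability at least $1-e^{-d/128}$.

Choose $b$ with $b_jX_j=|X_j|$ for all $j$. For two laws on $\{x,y\}$, the squared MMD is the squared difference of their weights on $y$. On the event above, the loss of $f^b$ at the coin states is thus below that of $f^*$ by at least
$$\theta W-\theta^2n\ge\theta\sqrt{nd}/16=16\Lambda\sqrt{nd}.$$
By Chebyshev's inequality, except with probability $1/(32d)$,
$$\sum_iU_i\le n\Lambda^2+2\Lambda\sqrt{32nd}<12\Lambda\sqrt{nd}.$$
When both events hold, the gain at the coin states exceeds the cost at $s_0$. ∎

*Proof of Theorem 1.2.* Choose $p,q$ with $\mathrm{gap}_\rho(p,q)\ge\tau$ and $\mathrm{MMD}(p,q)<\Lambda$. We may assume that both have finite support. Indeed, rounding the appropriate one down and the other up to a fine grid does not reduce the gap, and it keeps the MMD below $\Lambda$ by continuity.

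Choose $x,y$ with $\mathrm{MMD}(\delta_x,\delta_y)=1$. Let $s_0$ pay out $z\sim p$, and let the impostors predict $q$ there. Let $\nu$ be the average of the state laws at times $0$ and $1$. All later laws equal the law at time $1$, so $C=2$.

If transition $i$ starts at $s_0$ and pays out $z_i$, put
$$U_i=\mathrm{MMD}^2(q,\delta_{z_i})-\mathrm{MMD}^2(p,\delta_{z_i}).$$
Otherwise put $U_i=0$. As in Lemma 2, $\mathbb EU_i\le\Lambda^2$ and $|U_i|\le2\Lambda$. Lemma 4 completes the proof. ∎

### A.2. Proof of Theorem 2

By Lemma 1, the upper bounds need only be proved for $\tau=1$.

*Proof of Theorem 2.1.* The argument adapts the logarithmic margin bound for threshold functions (Forster et al. 2003).

Let $M=\lceil1/(3\rho)\rceil-1\ge1$, and let $x_i=(i+M)/(3M)$ for $1-M\le i\le2M-1$. Consecutive points are more than $\rho$ apart. Put
$$A=\sum_{l=1}^M\frac1{2l-1}\ge\tfrac12\ln(2M+1)\ge\tfrac12\ln\tfrac1{3\rho}.$$
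For $1\le j\le M$, the laws
$$p_j=\frac1A\sum_{l=1}^M\frac{\delta_{x_{j-l}}}{2l-1},\qquad q_j=\frac1A\sum_{l=1}^M\frac{\delta_{x_{j+l-1}}}{2l-1}$$
have gap $1$.

Let $v_i=\psi_{\delta_{x_i}}-\psi_{\delta_0}$, extended by zero to all other integers $i$. Then $\sum_i\|v_i\|^2\le3M$. The vectors $A(\psi_{p_j}-\psi_{q_j})$ are entries of a convolution of $(v_i)$. Its Fourier multiplier at $\omega\in[-\pi,\pi]$ has modulus $2|S(\omega/2)|$, where
$$S(u)=\sum_{l=1}^M\frac{\sin((2l-1)u)}{2l-1}=\int_0^u\frac{\sin(2Mv)}{2\sin v}\,dv.$$
On $[0,\pi/2]$ the lobes of the integrand alternate in sign and shrink. The integrand is at most $M$, so $|S|\le S(\pi/(2M))\le\pi/2$. Parseval's identity gives
$$\sum_{j=1}^M\mathrm{MMD}^2(p_j,q_j)\le3M\pi^2/A^2.$$
Some $j$ therefore has $\mathrm{MMD}(p_j,q_j)\le\sqrt3\,\pi/A\le11/\ln\frac1{3\rho}$. ∎

*Proof of Theorem 2.2.* The difference $F_p(t)-F_q(t+\rho)$ can be positive only for $0\le t<1-\rho$. For such $t$, and a standard normal $\xi$, define
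$$\chi(x)=\mathbb P\big(-1\le x+2^{-J}\xi\le t+\rho/2\big).$$
We have $\mathbb P(2^{-J}|\xi|>\rho/2)\le e^{-4^J\rho^2/8}\le\tau/4$. Hence, on $[0,1]$,
$$1_{\{x\le t\}}-\tau/4\le\chi(x)\le1_{\{x\le t+\rho\}}+\tau/4,$$
and so
$$F_p(t)-F_q(t+\rho)\le\tau/2+\int\chi\,d(p-q).\tag{3}$$

The Fourier transforms of $\chi$ and of the unnormalized kernel satisfy
$$|\hat\chi(\omega)|^2\le4\min\{1,\omega^{-2}\}\,e^{-\omega^2/4^J},\qquad\hat k(\omega)=\frac{\sqrt\pi}{J+1}\sum_{j=0}^J2^{-j}e^{-\omega^2/4^{j+1}}.$$
Keep only the term $j=0$, $j=\lceil\log_2|\omega|\rceil$ or $j=J$, according to the size of $\omega$. This gives
$$\frac{\sqrt\pi}{(J+1)\hat k(\omega)}\le\begin{cases}e^{1/4},&|\omega|\le1,\\2e^{1/4}|\omega|,&1<|\omega|\le2^J,\\2^Je^{\omega^2/4^{J+1}},&|\omega|>2^J.\end{cases}$$
Consequently
$$\frac1{2\pi}\int\frac{|\hat\chi|^2}{\hat k}\le\frac{J+1}{\pi^{3/2}}\big(4e^{1/4}+8e^{1/4}J\ln2+4\big)\le2(J+1)^2.$$

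The unnormalized squared MMD is $\frac1{2\pi}\int\hat k\,|\hat p-\hat q|^2$, and it is at most twice the normalized one. The Cauchy–Schwarz inequality therefore gives
$$\Big|\int\chi\,d(p-q)\Big|\le2(J+1)\,\mathrm{MMD}(p,q).$$
By (3) and symmetry, a gap of at least $\tau$ forces $\mathrm{MMD}(p,q)\ge\tau/(4(J+1))$. ∎

*Proof of Theorem 2.3.* Let $K\ge0$ be the largest integer with $\gamma^K\ge3\rho e^{1/\alpha}$. It exists by the assumption on $\alpha$.

In the one-state MDP with zero reward, $K$ backups scale a law by $\gamma^K$. This multiplies the MMD by at most $\gamma^{K\alpha/2}$. It also turns a gap at resolution $\rho/\gamma^K$ into the same gap at resolution $\rho$. By part 1,
$$\Delta_k(\rho,1)\le\gamma^{K\alpha/2}\,\Delta_k(\rho/\gamma^K,1)\le11\alpha\,\gamma^{K\alpha/2}.$$
By maximality of $K$, $\gamma^{K\alpha/2}\le\sqrt e\,(3\rho/\gamma)^{\alpha/2}$. Finally, $11\sqrt e<19$. ∎

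*Proof of Theorem 2.4.* In our normalization, the Fourier formula for the energy distance (Székely and Rizzo 2013) reads
$$2\,\mathrm{MMD}^2(p,q)=a_\alpha\int\frac{|\hat p-\hat q|^2}{|\omega|^{1+\alpha}}\,d\omega,\qquad a_\alpha=\frac{\Gamma(1+\alpha)\sin(\pi\alpha/2)}\pi\ge\frac{\alpha(2-\alpha)}8.$$
By monotonicity of distribution functions and Plancherel's identity,
$$F_p(t)-F_q(t+\rho)\le\frac1\rho\int_t^{t+\rho}(F_p-F_q)\le\frac1{2\pi}\int\frac{|\hat p-\hat q|}{|\omega|}\min\Big\{1,\frac2{\rho|\omega|}\Big\}\,d\omega.$$
Also,
$$\int|\omega|^{\alpha-1}\min\Big\{1,\frac4{\rho^2\omega^2}\Big\}\,d\omega=\frac{4(2/\rho)^\alpha}{\alpha(2-\alpha)}.$$
The Cauchy–Schwarz inequality now gives
$$\mathrm{gap}_\rho(p,q)\le\frac8\pi\cdot\frac{\mathrm{MMD}(p,q)}{\alpha(2-\alpha)\rho^{\alpha/2}},$$
and $8/\pi<3$. ∎

*Proof of Theorem 2.5.* For $u\in[\rho,1/3]$, let $p$ and $q$ be uniform on $[0,u]$ and $[2u,3u]$. Their gap is $1$.

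Consider one unnormalized component $e^{-(x-y)^2/h}$. Its squared MMD between $p$ and $q$ is at most $8u^2/h$, by coupling them through a translation. It is also at most $2\sqrt{\pi h}/u$, by dropping the cross term. Its squared MMD between $\delta_0$ and $\delta_1$ is $2(1-e^{-1/h})\ge\min\{1,1/h\}$. With $w=\min\{1,\sqrt h\}$, the ratio of the two squared distances is thus at most $8\min\{u/w,w/u\}$.

The $B$ numbers $\ln w$ cut $[\ln\rho,\ln\frac13]$ into at most $B+1$ intervals. Let $\ln u$ be the midpoint of a longest one. Then every ratio is at most $8(3\rho)^{1/(2B+2)}$. Summing the components with their weights gives the same bound for the normalized $\mathrm{MMD}^2(p,q)$. ∎

### A.3. Proof of Theorem 3

We first convert a small gap into an accurate value estimate.

**Lemma 5.** *Let $q$ be supported on $[l,l+w]$, and suppose that $g=\mathrm{gap}_{\rho'}(p,q)<\beta$.*

1. *The $\beta$-winsorized mean of $p$ is within $2\beta w+\rho'$ of the mean of $q$.*
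2. *If $p$ is $(\beta,\kappa)$-regular, its mean is within $2\kappa(gw+\rho')$ of the mean of $q$.*

*Proof.* We have $F_p(t)\le g<\beta$ for $t<l-\rho'$, and $F_p(l+w+\rho')\ge1-g>1-\beta$. Hence $F_p^{-1}(\beta)$ and $F_p^{-1}(1-\beta)$ both lie in $I=[l-\rho',l+w+\rho']$.

Suppose that a law $p'$ is supported within distance $e$ of $I$ and has $\mathrm{gap}_{\rho'}(p',q)\le g'$. Then
$$\mathrm{mean}(q)-\mathrm{mean}(p')-\rho'=\int\big(F_{p'}(t)-F_q(t+\rho')\big)\,dt\le g'(w+e),$$
because the integrand can be positive only on $[l-\rho'-e,\,l+w-\rho')$. The same bound holds with the two means exchanged.

For part 1, let $p'$ be the clipped law. Clipping changes the distribution function by at most $\beta$, so we may take $e=0$ and $g'=2\beta$. For part 2, take $p'=p$, $g'=g$ and $e=\kappa(w+2\rho')$, and use $g<1/2$. ∎

*Proof of Theorem 3.* Work on the event of Lemma 2. Let $Q_t$ be the mean of $\mu_t$, and let $\pi^*$ be a deterministic stationary optimal policy. Along a trajectory of $\pi^*$, put
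$$A_t^*=\pi^*(S_t),\qquad\hat A_t=\pi_{g_t}(S_t),\qquad G_t^*=G_t(S_t,A_t^*),\qquad\hat G_t=G_t(S_t,\hat A_t).$$
Define
$$\delta(s)^2=\frac1{2T}\sum_{t<T}\mathbb E\big[(G_t^*)^2+\hat G_t^2\,\big|\,S_0=s\big].$$
Lemma 3 gives $\mathbb E\,\delta(S_0)^2\le(2T\tau)^2$. The performance difference identity (Kakade and Langford 2002), truncated at time $T$, gives
$$\mathrm{Reg}(s)\le\gamma^T+\sum_{t<T}\mathbb E\big[\gamma^t\big(Q_t(S_t,A_t^*)-Q_t(S_t,\hat A_t)\big)\,\big|\,S_0=s\big].\tag{4}$$

We next compare the scales at $S_t$ with those at $s$. Condition on a value of $S_t$ that has positive probability, and restart any policy from there. The discounted reward collected before time $t$ is independent of the subsequent return, and its law does not depend on the restarted policy. Fix a point $y$ in its support. If $z$ is in the support of the subsequent return, then $y+\gamma^tz$ is in the support of the total return. Hence, almost surely,
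$$\gamma^tD(S_t)\le D(s),\qquad\gamma^t\,\mathrm{diam}\,\mathrm{supp}\,\mu_t(S_t,a)\le\sigma(s)\quad\text{for }a\in\{A_t^*,\hat A_t\}.\tag{5}$$
The second bound uses the fact that switching from $\pi^*$ to $\hat\pi$ at time $t$ or $t+1$ gives a deterministic Markov policy.

Suppose first that $\max\{G_t^*,\hat G_t\}\ge\beta$. By (5), the quantity inside the $t$-th expectation in (4) is at most
$$D(s)\le D(s)\big((G_t^*)^2+\hat G_t^2\big)/\beta^2.$$
These events contribute at most $2T\beta^{-2}D(s)\delta(s)^2$ in total.

Otherwise, since $\hat A_t$ is greedy for $g_t$, the difference of $Q_t$-values is at most the sum of the two value estimation errors. Apply Lemma 5 with $\rho'=\rho_t$, together with (2) and (5). The same quantity is then at most
$$4\beta\sigma(s)+4T\rho\quad\text{in part 1},\qquad2\kappa\sigma(s)(G_t^*+\hat G_t)+8\kappa T\rho\quad\text{in part 2}.$$
Sum over $t$, using $\gamma^T\le\rho$ and $\sum_{t<T}\mathbb E[G_t^*+\hat G_t\,|\,S_0=s]\le2T\delta(s)$. This gives both bounds. ∎

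### A.4. Proof of Theorem 4

Use the construction of Appendix A.1 with $x=0$, $y=1$ and $\Lambda=\epsilon c^K$.

The state $s_0$ has two actions, both with reward zero. They succeed with probabilities $(1+\epsilon)/2$ and $(1-\epsilon)/2$. Failure leads to $[0]$. Success leads to $[1]$ through a corridor of $K-1$ states with zero reward. The return is therefore $\gamma^K$ on success and $0$ on failure. The impostors exchange the return laws of the two actions.

Let $\nu$ give mass $1/8$ to each action at $s_0$ and $1/(4d)$ to each coin state. Spread the remaining mass $1/2$ uniformly over the other $K+1$ states. Then $C=2K+2$ is a valid coverage constant.

Suppose that transition $i$ starts at $s_0$. Let $Y_i$ be its success indicator, and let $\lambda_i$ and $\lambda_i'$ be the true and impostor success probabilities of its action. Put
$$\xi_i=(\lambda_i'-Y_i)^2-(\lambda_i-Y_i)^2.$$
For all other transitions put $\xi_i=0$. Then $\mathbb E\xi_i\le\epsilon^2$ and $|\xi_i|\le2\epsilon$. So the variables $U_i=c^{2K}\xi_i$ satisfy the hypotheses of Lemma 4, and they do not depend on the kernel.

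Take any $c$-contractive kernel, scaled so that $\mathrm{MMD}(\delta_0,\delta_1)=1$. Applying $K$ zero-reward backups gives $\mathrm{MMD}(\delta_0,\delta_{\gamma^K})\le c^K$. The impostors' excess loss at $s_0$ is therefore
$$\mathrm{MMD}^2(\delta_0,\delta_{\gamma^K})\sum_i\xi_i\le\max\Big\{0,\sum_iU_i\Big\}.$$
By Lemma 4, with probability at least $p_d$ one impostor has strictly smaller loss than $f^*$ under all these kernels at once. It then also has strictly smaller maximum loss over any finite family of them. In either case $f_T$ is an impostor.

An impostor prefers the worse action at $s_0$ under the ordinary mean. The same is true under the winsorized mean: clipping cannot lower the mean when the success probability exceeds $1/2$, and cannot raise it when that probability is below $1/2$. Hence $\mathrm{Reg}(s_0)=\epsilon\gamma^K$. ∎
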